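\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{\rm\bf Theorem}[section]
\newtheorem{lem}[thm]{\rm\bf Lemma}
\newtheorem{prop}[thm]{\rm\bf Proposition}
\newtheorem{rem}[thm]{\rm\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf The critical time for smoothness of minimum energy null-controls of linear time-delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for how long the minimum energy null-control of a scalar equation with point-wise delays remains piecewise smooth as the control time $T$ grows. A subtractive algorithm applied to the gaps between the delays gives a time $T_*$ such that, for $T<T_*$, every smooth initial state has a piecewise smooth optimal control. Suppose that there are $N\ge2$ rationally independent delays, the largest being $1$. Then $T_*\le N/(N-1)$, and $T_*$ is sharp for every retarded or neutral equation containing all these delays: at $T=T_*$ the optimal control of a typical smooth state has infinitely many singular points. For almost all coefficients these points fill an interval when $T>T_*$, and all of $[0,T]$ when $T\ge2$. For exceptional coefficients piecewise smoothness can return. We also find, for smooth states, the left derivative of the minimum energy with respect to $T$. It contains a pure jump factor that tends to the squared Mahler measure of the difference part of the equation.
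\end{abstract}

\section{Introduction}

Consider the scalar control equation
\begin{equation}\label{eq_main}
\sum_{k=0}^N d_k\dot x(t-r_k)=\sum_{k=0}^N a_kx(t-r_k)+u(t),\quad t\ge0,
\end{equation}
with delays $0=r_0<r_1<\ldots<r_N=1$ and real coefficients $d=(d_0,\ldots,d_N)$, $a=(a_0,\ldots,a_N)$, where $d_0=1$. The equation is retarded if $d_1=\ldots=d_N=0$. An initial state $x_0\in W^{1,2}(-1,0)$ and a control $u\in L^2(0,T)$ determine a unique continuous trajectory. For $T>1$ the minimum energy problem is
\begin{equation}\label{eq_problem}
\|u\|^2_{L^2(0,T)}\to\min,\qquad x=x_0\mbox{ on }[-1,0],\quad x=0\mbox{ on }[T-1,T].
\end{equation}
We denote its solution by $\widehat u_T$ and its value by $J(T)$.

Barkhayev \cite{B} solved (\ref{eq_problem}) explicitly for $T$ close to $1$, with arbitrary delays. When $x_0\in C^\infty[-1,0]$, his formulas give a \emph{piecewise smooth} control: $[0,T]$ splits into finitely many intervals, on each of which $\widehat u_T$ is $C^\infty$ up to the endpoints. Null-controllability at a small time carries over to all larger times, but the optimal control changes with $T$. This raises the question studied here: \emph{up to which time does the optimal control keep this finite structure, and what replaces it afterwards?}

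Problem (\ref{eq_problem}) goes back to Krasovskii \cite{K} for retarded equations and to Skubachevskii \cite{S94} for neutral ones. Smoothness of its solutions has been studied mainly for one delay or commensurable delays; see \cite{S97,A} and the references in \cite{Bu}. The closest work concerns boundary value problems with incommensurable shifts in the leading terms. Skubachevskii \cite{S92,S97} showed by example that the derivative of a solution can be discontinuous on a dense set. Ivanova \cite{I19,I23} distinguished finite and infinite orbits of the boundary under the shifts, and reduced the finite case to a theory like that for integer shifts. An infinite orbit, however, only shows where singularities may occur. Contributions arriving at a point along different chains of shifts can cancel, and we shall see that in (\ref{eq_problem}) they sometimes do. To our knowledge the time at which piecewise smoothness is actually lost has not been determined, and the loss has not been established for retarded equations.

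Let $\rho_k=r_k-r_{k-1}$ be the gaps between the delays. Put $R_0=\{\rho_1,\ldots,\rho_N\}$ and
\begin{equation}\label{eq_algorithm}
m_n=\min R_n,\quad R_{n+1}=\{m_n\}\cup\{\rho-m_n:\rho\in R_n,\ \rho>m_n\},\quad T_*=1+\sum_{n=0}^\infty m_n .
\end{equation}
This is the fully subtractive algorithm, known from circle percolation \cite{MN,KM} and from the Fine--Wilf theorem for several periods \cite{CMR,TZ}. One has $T_*=\infty$ if all delays are rational and $T_*\le2$ otherwise. For two delays with $r_1$ irrational, $T_*=2$.

A point of $[0,T]$ is called \emph{singular} for a control if the control is not $C^\infty$ in any neighbourhood of it. We say that a property holds for a \emph{typical state} if it holds for all $x_0\in C^\infty[-1,0]$ outside a countable union of closed hyperplanes, which may depend on the equation and on $T$. By Baire's theorem such states are dense.

For $1<T<T_*$ every smooth state has a piecewise smooth optimal control (Theorem~\ref{thm_smooth}). Our main results show that this time is exact. If $N\ge2$, the numbers $r_1,\ldots,r_N$ are rationally independent and $d_k^2+a_k^2\ne0$ for all $k$, then the optimal control of a typical state has infinitely many singular points already at $T=T_*$ (Theorem~\ref{thm_all}). No smallness or sign condition on the coefficients is needed.

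For larger times we require that $d$ or $a$ lie outside a certain set of measure zero. If some delay is irrational, then for every $T\ge2$ the optimal control of a typical state is nowhere $C^\infty$ (Theorem~\ref{thm_nowhere}). If $N\ge2$ and no two neighbouring gaps are commensurable, its singular points fill an interval for every $T>T_*$ (Theorem~\ref{thm_generic}). Retarded equations are included. The null set cannot be dropped: there is an equation whose optimal controls lose piecewise smoothness at $T=2$ and regain it on a later interval of times (Proposition~\ref{prop_return}). When some neighbouring gaps are commensurable, we do not settle the range $T_*\le T<2$.

The same transition is visible in the energy. For smooth states and $d_N\ne0$ we prove that the left derivative of $J$ is
$$
J'(T-0)=-\kappa(T-1)\,d_N^{-2}\,\widehat u_T(T-0)^2 ,
$$
where $\kappa$ depends neither on $a$ nor on $x_0$. The function $\kappa$ starts from the constant $\sum d_k^2$ that appears in the formulas of \cite{B}, decreases only by jumps, and tends to a squared Mahler measure. For rationally independent delays, $N\ge2$ and almost all $d$, it becomes strictly decreasing exactly at the critical time.

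The paper is organized as follows. Section~2 gives a test for a point to be singular. Section~3 treats the times $T<T_*$, and Section~4 the times $T\ge T_*$. Section~5 deals with the energy.

\section{Optimal controls on long intervals}

Throughout, $\tau=T-1$ and $\tau_*=T_*-1$. Let $\delta_s$ be the indicator of the point $s$. For a finitely supported function $C$ on $\R$ put
$$
(C*\phi)(t)=\sum_sC(s)\phi(t-s),\qquad C^*(s)=\overline{C(-s)} .
$$
The spaces $\ell^p(I)$ refer to the counting measure on $I$, and $\supp\phi=\{t:\phi(t)\neq0\}$. Functions on an interval are extended by zero. Let $\Gamma$ be the group generated by the delays, and $\Gamma_n$ the set of sums of $n$ differences $r_j-r_k$. Then $|\Gamma_n|\le(2n+1)^N$.

\paragraph{The difference operator.}

For a nonzero vector $c\in\mathbb C^{N+1}$ and a bounded interval $I$, with or without its endpoints, put
$$
C=\sum_{k=0}^Nc_k\delta_{r_k},\qquad w=C^**C,\qquad W_I\phi=(w*\phi)|_I .
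$$
If $c_j$ is the first nonzero entry of $c$, then $C=c_j\delta_{r_j}*(\delta_0-S)$ with $\supp S\subset(0,\infty)$. Hence there is $n_0$, depending on the length of $I$, such that for $\phi$ supported in $I$
\begin{equation}\label{eq_inversion}
\phi=c_j^{-1}\delta_{-r_j}*\sum_{n=0}^{n_0}S^{*n}*(C*\phi)\quad\mbox{on }I .
\end{equation}
The following lemma uses the Neumann series argument familiar from band matrices \cite{DMS}. The norm in $BV$ is the supremum plus the variation.

\begin{lem}\label{lem_inverse}
The operator $W_I$ is positive definite in $\ell^2(I)$ and invertible in $L^p(I)$ and $\ell^p(I)$, $1\le p\le\infty$. In all these spaces
$$
W_I^{-1}\phi(t)=\sum_{s\in\Gamma}G_s(t)\phi(t+s),\qquad\sum_{s\in\Gamma}\|G_s\|_{BV(I)}<\infty .
$$
In particular, $W_I^{-1}$ preserves $BV(I)$.
\end{lem}
\begin{proof}
Since $\langle W_I\phi,\phi\rangle=\|C*\phi\|^2$, positive definiteness follows from (\ref{eq_inversion}). So for small $\mu>0$ the operator $B=1-\mu W_I$ has norm at most $\theta<1$ in $\ell^2(I)$. Write
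$$
B^n\phi(t)=\sum_{s\in\Gamma_n}b_n(t,s)\phi(t+s).
$$
The coefficient $b_n(t,s)$ is a matrix entry of $B^n$ in $\ell^2(I)$, so $|b_n|\le\theta^n$. It is a sum over chains from $t$ to $t+s$ that stay in $I$, and so depends on $t$ and $I$ only through the set $\{s'\in\Gamma_n:t+s'\in I\}$. Thus $b_n(\cdot,s)$ is a step function with at most $2|\Gamma_n|$ discontinuities, and $\sum_s\|b_n(\cdot,s)\|_{BV}=O(n^{2N}\theta^n)$. The series
\begin{equation}\label{eq_neumann}
W_I^{-1}=\mu\sum_{n=0}^\infty B^n
\end{equation}
therefore converges in all the operator norms in question and has the stated form.
\end{proof}

Let $I$ be $[0,\tau]$ or $[0,\tau)$, and $I'=I\setminus\{0\}$. By the lemma there is a unique bounded function $\phi$ supported in $I$ with
\begin{equation}\label{eq_green}
\phi(0)=1,\qquad w*\phi=0\mbox{ on }I',
\end{equation}
namely $\phi=\delta_0-W_{I'}^{-1}(w|_{I'})$. We denote it by $g_\tau(t;c)$ for $I=[0,\tau]$ and by $f_\tau(t;c)$ for $I=[0,\tau)$. It lies in $\ell^1$ and is supported in $\Gamma$. It is the unique minimizer of $\|C*\phi\|_{\ell^2}$ among the functions supported in $I$ with $\phi(0)=1$, and $(w*\phi)(0)=\|C*\phi\|^2_{\ell^2}>0$. Finally, put
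$$
U_\tau(t;c)=(C*g_\tau)(t).
$$
The functions $g_\tau$ and $U_\tau$ are real-analytic in $c\ne0$ and homogeneous of degrees $0$ and $1$ respectively.

\paragraph{The Euler equation.}

Put $P=\sum d_k\delta_{r_k}$, $A=\sum a_k\delta_{r_k}$ and $Lx=P*\dot x-A*x$. We extend trajectories by zero to $t>T$. Admissible trajectories differ by elements of $H_\tau=W_0^{1,2}(0,\tau)$. By (\ref{eq_inversion}) and Gronwall's inequality, $\|Lh\|_{L^2(0,T)}$ is an equivalent norm on $H_\tau$. Hence the optimal trajectory $x$ exists, is unique, and depends linearly and boundedly on $x_0$ in the $W^{1,2}$ norms. The control $u=\widehat u_T=Lx$ satisfies
\begin{equation}\label{eq_orth}
\langle u,Lh\rangle_{L^2(0,T)}=0,\qquad h\in H_\tau .
\end{equation}
This means that $P^**u\in W^{1,2}(0,\tau)$, with derivative $-A^**u$. Define $w_0,w_1,w_2$ by
$$
w_0+\xi w_1+\xi^2w_2=(P^*+\xi A^*)*(P-\xi A).
$$
Then the function $\Phi=P^**u+P^**A*x$ satisfies $\|\Phi\|_{W^{1,2}(0,\tau)}\le K\|x_0\|_{W^{1,2}}$ for some constant $K$, and
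\begin{equation}\label{eq_euler}
w_0*\dot x=\Phi,\qquad\dot\Phi=-w_1*\dot x-w_2*x\qquad\mbox{on }(0,\tau).
\end{equation}

\begin{prop}\label{prop_bv}
Let $x_0\in C^\infty[-1,0]$ and $T>1$. There are functions $x^{(n)}\in BV(-1,\infty)$ such that $x^{(0)}=x$ and $x^{(n+1)}$ is almost everywhere the pointwise derivative of $x^{(n)}$. For $n\ge1$,
\begin{equation}\label{eq_higher}
w_0*x^{(n+1)}=-w_1*x^{(n)}-w_2*x^{(n-1)}\quad\mbox{a.e. on }(0,\tau).
\end{equation}
In particular, $\widehat u_T$ has bounded variation.
\end{prop}
\begin{proof}
Move the terms with $\dot x_0$ to the right in the first equation of (\ref{eq_euler}). Lemma~\ref{lem_inverse} with $c=d$ gives $\dot x\in BV$. A function of bounded variation has an integrable derivative almost everywhere. So, once $x^{(n)}\in BV$ is known, we may differentiate the equation for it and get (\ref{eq_higher}) with $x^{(n+1)}\in L^1$. The right-hand side and the terms with $x_0$ have bounded variation, and the lemma gives $x^{(n+1)}\in BV$.
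\end{proof}

\paragraph{Singular points.}

The next statement handles retarded and neutral equations at once. It replaces the equation by the difference operator with the complex coefficients $d-i\eta a$.

\begin{prop}\label{prop_test}
Let $t\in(0,T)$, and suppose that $U_\tau(t;d-i\eta a)\ne0$ for some $\eta\in\R$. Then $t$ is singular for $\widehat u_T$ for all $x_0$ outside a closed hyperplane of $C^\infty[-1,0]$. If one can take $\eta=0$, the singularity is a jump of $\widehat u_T$.
\end{prop}
\begin{proof}
Let $\mathcal F_n$ be the space of functionals on $C^\infty[-1,0]$ of the form
$$
\Lambda(x_0)=\Lambda_0(x_0)+\sum_{m=1}^n\sum_{s\in[-1,0]}\lambda_m(s)x_0^{(m)}(s),
$$
where $\Lambda_0$ is bounded on $W^{1,2}(-1,0)$ and $\lambda_m\in\ell^1([-1,0])$. This representation is unique. Indeed, let $n\ge1$, take $\chi\in C_c^\infty(\R)$ with $\chi^{(n)}(0)=1$, and put $x_0=\epsilon^n\chi((\cdot-s)/\epsilon)$. By dominated convergence $\Lambda(x_0)\to\lambda_n(s)$ as $\epsilon\to0$. The other coefficients are recovered in descending order. Thus $\mathcal F_n$ is a Banach space with the norm $\|\Lambda_0\|+\sum\|\lambda_m\|$, and $\pi(\Lambda)=\lambda_1(0)$ is a bounded linear functional on it. On $\mathcal F_0$ we have $\pi=0$.

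Put $I^+=[0,\tau)$ and $I^-=(0,\tau]$. The first equation of (\ref{eq_euler}) and the equations (\ref{eq_higher}) hold for the right limits at every point of $I^+$, and for the left limits at every point of $I^-$. For $s\notin I^\pm$ the limit $x^{(n)}(s\pm0)$ is either $x_0^{(n)}(s)$ or zero. We solve these equations in $\ell^\infty(I^\pm)$ by Lemma~\ref{lem_inverse}. Induction on $n$ shows that the functionals $x_0\mapsto x^{(n)}(s\pm0)$ belong to $\mathcal F_n$, with norms bounded uniformly in $s$.

Let $y_n^\pm(s)$ be the value of $\pi$ on $x_0\mapsto x^{(n+1)}(s\pm0)$, and put $y_{-1}^\pm=y_{-2}^\pm=0$. The functionals $x(s)$ and $\Phi(s)$ lie in $\mathcal F_0$. Applying $\pi$ to the equations, we get
$$
w_0*y_n^\pm+w_1*y_{n-1}^\pm+w_2*y_{n-2}^\pm=0\quad\mbox{on }I^\pm,\qquad n\ge0 .
$$
The functions $y_n^\pm$ are bounded and vanish outside $I^\pm$, except that $y_0^-(0)=1$. By uniqueness all $y_n^+$ vanish. For $c=d-i\eta a$ we have $w=w_0+i\eta w_1+(i\eta)^2w_2$. So the Taylor coefficients of $g_\tau(\cdot;d-i\eta a)$ in powers of $i\eta$ solve the same equations as $y_n^-$, and therefore equal $y_n^-$.

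Now put $u^{(n)}=P*x^{(n+1)}-A*x^{(n)}$. The value of $\pi$ on the functional
$$
x_0\mapsto u^{(n)}(t-0)-u^{(n)}(t+0)
$$
is $(P*y_n^--A*y_{n-1}^-)(t)$, which is the coefficient of $(i\eta)^n$ in $U_\tau(t;d-i\eta a)$. This function is analytic in $\eta\in\R$ and not identically zero, so some coefficient is nonzero. The corresponding jump is then a nonzero continuous functional of $x_0$. If $U_\tau(t;d)\ne0$, we can take $n=0$.
\end{proof}

\section{Control times below the critical time}

Call two points of an interval \emph{equivalent} in it if they are joined by a finite chain that stays in the interval and has steps $\pm\rho_k$. Allowing all steps $r_j-r_k$ gives the same relation, because such a step is a monotone chain of gaps. By (\ref{eq_neumann}), $g_\tau$ and $f_\tau$ are supported in the class of $0$.

\paragraph{Two delays.}

Let $\alpha,\beta>0$ be incommensurable, and define
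\begin{equation}\label{eq_rotation}
t_0=0,\qquad t_{l+1}=t_l+\alpha\ \mbox{ if }t_l\le\beta,\qquad t_{l+1}=t_l-\beta\ \mbox{ if }t_l>\beta .
\end{equation}
This is an orbit of an irrational rotation, so the points $t_l$, $l\ge1$, form a dense subset of $(0,\alpha+\beta]$. With $\alpha=r_1$ and $\beta=1-r_1$, it shows that for two incommensurable delays the class of $0$ is infinite when $\tau\ge1$.

\paragraph{Equations of the general form.}

Put $s_n=m_0+\ldots+m_{n-1}$, so that $s_n$ increases strictly to $\tau_*$. The reduction below is the one used in \cite{MN,CMR,TZ}. We include its proof for completeness.

\begin{lem}\label{lem_chains}
{\rm(i)} If $\tau<\tau_*$, all classes in $[0,\tau]$ are finite.

{\rm(ii)} For $n\ge0$ and $k\ge1$ the points $0$, $km_n$ and $\gamma=s_n+km_n$ are equivalent in $[0,\gamma]$.
\end{lem}
\begin{proof}
Let $b\ge m_j$. Write $\sim$ for the relation generated on $[0,b]$ by the steps in $R_j$, and $\sim'$ for the one generated on $[0,b-m_j]$ by the steps in $R_{j+1}$. We claim that they agree on $[0,b-m_j]$.

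A step from $s$ to $s+\rho-m_j\le b-m_j$ can be made through $s+\rho\le b$, so $\sim'$ implies $\sim$. Conversely, a non-isolated point $t>b-m_j$ has only smaller neighbours, so $t\ge m_j$. For such a point put $t'=t-m_j$, and put $t'=t$ for $t\le b-m_j$. If $t=s+\rho\le b$ with $\rho\in R_j$, then $s'=s\sim't-m_j\sim't'$. This proves the claim. It also shows that every $\sim$-class is a single point or lies in $Z\cup(Z+m_j)$ for some $\sim'$-class $Z$.

For (i), let $n$ be the first index with $\tau-s_n<m_n$. After $n$ reductions all classes are single points, so the original classes have at most $2^n$ elements. For (ii), $n$ reductions turn $[0,\gamma]$ into $[0,km_n]$, whose endpoints are equivalent. At each reduction the old right endpoint is equivalent to the new one.
\end{proof}

\begin{rem}\label{rem_values}\rm
If all delays are rational, the $m_n$ are multiples of a fixed positive number and $T_*=\infty$. If $r_j-r_i$ and $r_k-r_j$ are incommensurable for some $i<j<k$, then (\ref{eq_rotation}) and (i) give $\tau_*\le r_k-r_i$. In particular $T_*\le2$ whenever some delay is irrational.

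For rationally independent delays every $R_n$ has $N$ elements, with sum $1-(N-1)s_n$. Hence $T_*\le N/(N-1)$. For $N=2$ the algorithm is Euclid's, the sum tends to zero, and $T_*=2$. For $N=3$ and $r_2\le1/2$ the third gap never becomes the minimum, and $T_*=1+r_2$.
\end{rem}

The next theorem follows the finite orbit method of \cite{S97,I19}.

\begin{thm}\label{thm_smooth}
For arbitrary delays and coefficients, $1<T<T_*$ and $x_0\in C^\infty[-1,0]$, the control $\widehat u_T$ is piecewise smooth.
\end{thm}
\begin{proof}
The union $Z$ of the classes of $0$ and $\tau$ in $[0,\tau]$ is finite. Let $\Delta$ be a component of $(0,\tau)\setminus Z$ and $s=r_j-r_k$. The interval $\Delta+s$ does not meet $Z$, so it lies in $(-1,0)$, in $(\tau,\infty)$, or in a component. In the last case it equals that component, as the shift by $-s$ shows.

Let $\Delta+\sigma_1,\ldots,\Delta+\sigma_n$ be all components obtained from $\Delta$ by successive shifts, and put $X(t)=(x(t+\sigma_i))_{i=1}^n$ for $t\in\Delta$. The matrix $M_0=(w_0(\sigma_i-\sigma_j))$ is positive definite by Lemma~\ref{lem_inverse}. So (\ref{eq_euler}) gives first $\dot X\in W^{1,2}(\Delta)$ and then
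$$
M_0\ddot X+M_1\dot X+M_2X=F .
$$
Here the matrices are constant, and $F$ consists of translates of $x_0,\dot x_0,\ddot x_0$. Hence $X\in C^\infty(\overline\Delta)$, and $\widehat u_T=Lx$ is piecewise smooth with break points in $\bigcup_k(Z+r_k)$.
\end{proof}

\section{Loss of smoothness}

By Proposition~\ref{prop_test} it remains to find many points where $U_\tau$ does not vanish. We use two arguments. One isolates a pair of incommensurable shifts and works on long intervals. The other uses positivity and works on intervals shorter than any two neighbouring gaps together. When neighbouring gaps are incommensurable, the two ranges meet.

\paragraph{Two incommensurable shifts.}

Here $F\not\equiv0$ means that a function $F$ of $c$ does not vanish identically on the nonzero \emph{real} vectors.

\begin{lem}\label{lem_triple}
Let $i<j<k$, and let $\alpha=r_j-r_i$ and $\beta=r_k-r_j$ be incommensurable.

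{\rm(i)} For $\tau\ge\alpha+\beta$, the points $t$ with $U_\tau(t;\cdot)\not\equiv0$ are dense in $[r_i,r_k+\tau]$.

{\rm(ii)} The numbers $\gamma$ with $g_\gamma(\gamma;\cdot)\not\equiv0$ are dense in $[\alpha+\beta,\infty)$.
\end{lem}
\begin{proof}
Take $c_j=1$, $c_i=-p$, $c_k=-q$, and let the other entries be zero. Then
$$
\delta_0-w=p(\delta_\alpha+\delta_{-\alpha})+q(\delta_\beta+\delta_{-\beta})-pq(\delta_{\alpha+\beta}+\delta_{-\alpha-\beta})-(p^2+q^2)\delta_0 .
$$
For small $p,q$ we iterate the equation $g_\tau=\delta_0+\mathbf 1_{(0,\tau]}\,((\delta_0-w)*g_\tau)$. This expands $g_\tau$ into an absolutely convergent power series, as a sum over chains that start at $0$ and then stay in $(0,\tau]$.

Write the points of such chains as $m\alpha-n\beta$; the integers $m,n$ are unique. A step changes $m$ by at most its degree in $p$, and $n$ by at most its degree in $q$. So for $m,n\ge0$ every monomial of $g_\tau(m\alpha-n\beta)$ is divisible by $p^mq^n$. The monomial $p^mq^n$ itself comes only from chains with steps $+\alpha$ and $-\beta$, and its coefficient is the number of these chains.

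Let $\Omega_\tau$ be the set of their endpoints. Then $g_\tau(t;\cdot)\not\equiv0$ for $t\in\Omega_\tau$. For $\tau\ge\alpha+\beta$ the set $\Omega_\tau$ contains all points $t_l+\nu\alpha\le\tau$, where $t_l$ is given by (\ref{eq_rotation}) and $\nu=0,1,\ldots$ So it is dense in $[0,\tau]$. Taking $\tau=\gamma=t_l+\nu\alpha\ge\alpha+\beta$ proves (ii).

For (i) we use
$$
U_\tau(r_j+t)=g_\tau(t)-p\,g_\tau(t+\alpha)-q\,g_\tau(t-\beta).
$$
If $t=m\alpha-n\beta\in\Omega_\tau$, the last two terms do not contain $p^mq^n$, so the sum is not identically zero. For $t\in(-\alpha,0)$ only the second term is present, and for $t\in(\tau,\tau+\beta)$ only the third. Density of $\Omega_\tau$ completes the proof.
\end{proof}

For each fixed $\tau$, analyticity turns ``not identically zero'' into ``nonzero for almost all $c$''. The next lemma gives one exceptional set for all $\tau$, although these form a continuum.

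\begin{lem}\label{lem_null}
Let $\mathcal N$ consist of $0$ and of all $c\in\R^{N+1}$ with the following property: for some $\tau>0$ and $t\in\R$, one of the functions $g_\tau(t;\cdot)$, $U_\tau(t;\cdot)$ vanishes at $c$ without vanishing identically. Then $\mathcal N$ is a cone of Lebesgue measure zero.
\end{lem}
\begin{proof}
The set is a cone by homogeneity. It is enough to fix $t\in\Gamma$, one of the two functions, which we call $F_\tau$, a bound $\tau\le\tau_0$, and a closed cube $Q\not\ni0$.

The constants $\mu$ and $\theta$ in Lemma~\ref{lem_inverse} can be chosen uniformly for $c\in Q$ and $I\subset[0,\tau_0]$. Replace $W_{(0,\tau]}^{-1}$ in the definition of $g_\tau$ by the first $n$ terms of (\ref{eq_neumann}). This gives a polynomial $F_{\tau,n}(c)$ which depends on $\tau$ only through $\Gamma_n\cap(0,\tau]$. So for each $n$ there are only $O(n^N)$ such polynomials. By Leibniz' rule the derivatives of order $k$ of $B^j$ with respect to $c$ are $O(j^k\theta^j)$. Hence, uniformly in $\tau$,
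$$
\|F_\tau-F_{\tau,n}\|_{C^k(Q)}=O(n^k\theta^n),\qquad\|F_{\tau,n}\|_{C^k(Q)}=O(1).
$$

Suppose that $F_\tau(c)=0$ and $F_\tau\not\equiv0$. By analyticity there are a multi-index $\nu$, an index $i$ and an integer $m\ge1$ with
$$
\partial^\nu F_\tau(c)=0,\qquad|\partial_i\partial^\nu F_\tau(c)|\ge1/m .
$$
Fix $\nu,i,m$. For large $n$ all such $c\in Q$, for all $\tau\le\tau_0$, lie in the union of $O(n^N)$ sets
$$
\{|V|\le\epsilon_n,\ |\partial_iV|\ge1/(2m)\},\qquad V=\partial^\nu F_{\tau,n},\quad\epsilon_n=O(n^{|\nu|}\theta^n).
$$
Each of these sets has measure $O(\epsilon_n)$. To see this, cut every segment of $Q$ in the $i$-th direction into a fixed number of pieces on which $\partial_iV$ varies by at most $1/(4m)$. Each piece meets the set in length at most $8m\epsilon_n$. The union thus has measure $O(n^{N+|\nu|}\theta^n)\to0$. Since there are countably many triples $(\nu,i,m)$, the lemma follows.
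\end{proof}

We call equation (\ref{eq_main}) \emph{generic} if $d\notin\mathcal N$ or $a\notin\mathcal N$. The set $\mathcal N$ depends only on the delays. Generic equations include those with almost any $(d_1,\ldots,d_N)$ and arbitrary $a$, and the retarded equations with almost any $a$. Note that
$$
(-i\eta)^{-1}U_\tau(t;d-i\eta a)=U_\tau(t;a+id/\eta)\to U_\tau(t;a),\qquad\eta\to\infty,\ a\ne0 .
$$
So Proposition~\ref{prop_test} has the following consequence.
\begin{quote}
$(*)$ For a generic equation and a typical state, all points $t\in(0,T)$ with $U_\tau(t;\cdot)\not\equiv0$ are singular. If $d\notin\mathcal N$, they are jumps.
\end{quote}

\begin{thm}\label{thm_nowhere}
Let some delay be irrational and let the equation be generic. Then for every $T\ge2$ and a typical state, every point of $[0,T]$ is singular for $\widehat u_T$. If $d\notin\mathcal N$, the jumps of $\widehat u_T$ are dense in $[0,T]$.
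\end{thm}
\begin{proof}
Apply Lemma~\ref{lem_triple}(i) with $i=0$, $k=N$ and $r_j$ irrational. Then use $(*)$ and the fact that the set of singular points is closed.
\end{proof}

For two delays with $r_1$ irrational, Theorems~\ref{thm_smooth} and~\ref{thm_nowhere} give the whole picture for generic equations and typical states. The optimal control is piecewise smooth for $T<2$ and nowhere smooth for $T\ge2$.

\paragraph{Equations of the general form.}

Let $N\ge2$ and
$$
\tau_2=\min_{1\le k<N}(\rho_k+\rho_{k+1}).
$$
If no two neighbouring gaps are commensurable, then $\tau_*\le\tau_2$ by Remark~\ref{rem_values}.

\begin{lem}\label{lem_positive}
Let $c$ be real with $c_{k-1}c_k<0$ for $k=1,\ldots,N$.

{\rm(i)} For $\tau\le\tau_2$, $f_\tau$ is positive on the class of $0$ in $[0,\tau)$. For $\tau<\tau_2$, $g_\tau$ is positive on the class of $0$ in $[0,\tau]$.

{\rm(ii)} For $\tau_*\le\tau\le\tau_2$ the set $\supp U_\tau(\cdot;c)$ is infinite. If in addition $\tau>\tau_*$, it is dense in some interval.
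\end{lem}
\begin{proof}
(i) Any two points of the interval are less than $\tau_2$ apart. For $0<|s|<\tau_2$, the value $w(s)$ is the sum of the products $c_{k-1}c_k$ over those $k$ with $\rho_k=|s|$. It is negative if $|s|$ is a gap, and zero otherwise. Hence for small $\mu$ the operator $B=1-\mu W_{I'}$ has nonnegative entries, and positive ones at all pairs of points that differ by a gap. All terms of the series
$$
\delta_0+\mu\sum_nB^n(-w|_{I'})
$$
for the solution of (\ref{eq_green}) are nonnegative. At every point equivalent to $0$, some term is positive.

(ii) We have $m_n\to0$ and $s_n<\tau_*$. By Lemma~\ref{lem_chains}(ii), the class of $0$ in $[0,\tau)$ contains every $m_n$ and every multiple $km_n\le\tau-\tau_*$. By (i), $\supp f_\tau$ is therefore infinite, and it is dense in $[0,\tau-\tau_*]$.

To pass to $g_\tau$, put $h(t)=g_\tau(t)-g_\tau(\tau)g_\tau(\tau-t)$. The function $w$ is even, so $h$ is supported in $[0,\tau)$, $w*h=0$ on $(0,\tau)$, and $(w*h)(0)=(w*g_\tau)(0)>0$. By uniqueness $h$ is a nonzero multiple of $f_\tau$. Thus
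$$
\supp f_\tau\subset\supp g_\tau\cup(\tau-\supp g_\tau).
$$
By (\ref{eq_inversion}), $\supp g_\tau$ is covered by finitely many translates of $\supp U_\tau$. If a finite union is infinite, or dense in some interval, then so is one of its members.
\end{proof}

\begin{thm}\label{thm_all}
Let $N\ge2$, let $r_1,\ldots,r_N$ be rationally independent, and let $d_k^2+a_k^2\ne0$ for all $k$. Then for $T_*\le T\le1+\tau_2$ and a typical state, $\widehat u_T$ has infinitely many singular points. If in addition $T>T_*$, they fill an interval. If all $d_k$ are nonzero, $\widehat u_T$ has infinitely many jumps.

In particular, $T_*$ is the smallest time at which some smooth state has an optimal control that is not piecewise smooth.
\end{thm}
\begin{proof}
Take $c=d-ia$, or $c=d$ if all $d_k$ are nonzero. No entry of $c$ vanishes. The delays form a basis of $\Gamma$, so there is a character $\chi:\Gamma\to\{|z|=1\}$ with
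$$
c'_k:=\chi(r_k)\,c_k/c_0=(-1)^k|c_k/c_0|,\qquad k=0,\ldots,N .
$$
Multiplication by $\chi$ respects convolution and the involution $C\mapsto C^*$. Hence $U_\tau(t;c')=\chi(t)U_\tau(t;c)/c_0$ for $t\in\Gamma$. Lemma~\ref{lem_positive}(ii) applies to $c'$, and $\supp U_\tau\subset[0,T]$. Proposition~\ref{prop_test} now gives the statements on singular points. The last assertion follows from these and Theorem~\ref{thm_smooth}.
\end{proof}

\begin{thm}\label{thm_generic}
Let $N\ge2$, let no two neighbouring gaps be commensurable, and let the equation be generic. Then the optimal controls of all smooth states are piecewise smooth if and only if $T<T_*$. For every $T>T_*$ and a typical state, the singular points of $\widehat u_T$ fill an interval.
\end{thm}
\begin{proof}
Theorem~\ref{thm_smooth} covers $T<T_*$. For $\tau_*\le\tau\le\tau_2$ use Lemma~\ref{lem_positive}(ii) with $c_k=(-1)^k$. For $\tau\ge\tau_2$ use Lemma~\ref{lem_triple}(i) with the two neighbouring gaps whose sum is $\tau_2$. In both cases $(*)$ gives the result.
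\end{proof}

\paragraph{Exceptional coefficients.}

In the following example all coefficients $d_k$ are nonzero, so Theorem~\ref{thm_all} gives infinitely many jumps at $T=T_*=2$. At later times all but finitely many singularities cancel, although the class of $0$ is dense.

\begin{prop}\label{prop_return}
There are $d_1,d_2>0$ with the following property. If $r\in(0,1/5)$ is irrational and $2+2r<T<2+4r$, then for the equation
$$
\dot x(t)+d_1\dot x(t-r)+d_2\dot x(t-1)=u(t)
$$
every smooth state has a piecewise smooth optimal control.
\end{prop}
\begin{proof}
Let $M(c)$ be the symmetric five-diagonal $8\times8$ matrix with the following entries. The main diagonal is $c_0^2+c_1^2+c_2^2$. The first superdiagonal is $c_1c_2,\,c_0c_2,\,c_1c_2,\ldots,c_1c_2$, alternately. The second superdiagonal is $c_0c_1$. We shall see that $M$ is a principal submatrix of an operator $W_I$, so it is positive definite.

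Expand $M^{-1}=\sum(1-M)^n$ in two limits. For $c=(\epsilon,1,\epsilon)$, the leading term of $(M^{-1})_{18}$ comes from the four chains with three steps of length $2$ and one of length $1$. It equals $4\epsilon^4$. For $c=(\epsilon,\epsilon,1)$, all increasing chains contribute at order $\epsilon^7$, each with the sign $(-1)^{\rm number\ of\ steps}$. Their sum is the coefficient of $z^7$ in $(1+z+z^2)^{-1}$, so the leading term is $-\epsilon^7$. Hence $(M^{-1})_{18}=0$ for some vector with positive entries. By homogeneity we may take it to be $d=(1,d_1,d_2)$.

Write $\tau=1+\vartheta$ with $2r<\vartheta<4r$, and let $W=W_{(0,\tau)}$. Split $(t+\Gamma)\cap(0,\tau)$ into the columns $(t+jr+\mathbb Z)\cap(0,\tau)$, $j\in\mathbb Z$. The operator $W$ links only equal or adjacent columns. The set
$$
\Delta=\{h:\ 0<h<r,\ h+2r<\vartheta<h+3r\}
$$
is a nonempty open interval. If $t+jr\equiv h\in\Delta$ modulo $1$, the columns $j-1,\ldots,j+3$ consist of the eight points
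$$
h+1-r,\quad h,\ h+1,\quad h+r,\ h+r+1,\quad h+2r,\ h+2r+1,\quad h+3r .
$$
In this order the matrix of $W$ on them is $M$. Eliminate the six inner points. Since $(M^{-1})_{18}=0$, the Schur complement does not link the first point to the last. It is positive definite and splits into a direct sum of a left and a right part. So if $t$ is not an inner point, $W^{-1}\delta_t$ vanishes on the far side of this block.

The rotation by $r$ visits $\Delta$ with bounded gaps, uniformly in $t$. Hence $W^{-1}\delta_t$ is supported in $t+F$ for a finite set $F$ independent of $t$. It is therefore found from the finite system on $(t+F)\cap(0,\tau)$, whose matrix is a step function of $t$. Thus only finitely many of the coefficients $G_s$ in Lemma~\ref{lem_inverse} are nonzero, and they are step functions. Here $a=0$, so $\Phi$ in (\ref{eq_euler}) is constant and $W(\dot x|_{(0,\tau)})$ is piecewise smooth. Then so are $\dot x$ and $\widehat u_T$.
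\end{proof}

\section{The minimum energy as a function of time}

In this section $c=d$, so that $C=P$ and $w=w_0$. Put
$$
\kappa(\tau)=\|P*f_\tau\|^2_{\ell^2}=\min\left\{\|P*\phi\|^2_{\ell^2}:\ \supp\phi\subset[0,\tau),\ \phi(0)=1\right\}.
$$
For retarded equations $\kappa\equiv1$.

\begin{thm}\label{thm_derivative}
For arbitrary delays and coefficients, $x_0\in C^\infty[-1,0]$ and $T>1$, the function $J$ has the left derivative
$$
J'(T-0)=-\kappa(\tau)\,\dot x(\tau-0)^2 ,
$$
where $x$ is the optimal trajectory for the time $T$. Moreover, $\widehat u_T(T-0)=d_N\dot x(\tau-0)$.
\end{thm}
\begin{proof}
The limit $\dot x(\tau-0)$ exists by Proposition~\ref{prop_bv}, and the last formula follows from (\ref{eq_main}). Fix $\sigma>0$. Let $\phi$ be the restriction of $f_\tau$ to a finite set containing $0$, chosen so that $\|f_\tau-\phi\|_{\ell^2}\le\sigma$. For small $\epsilon>0$ put
$$
v=\dot x\,\mathbf 1_{(\tau-\epsilon,\tau)},\qquad\psi=\sum_s\phi(s)\,v(\cdot+s).
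$$
Below, norms without a subscript are $L^2$ norms. The constants in $O(\cdot)$ may depend on $\phi$, while $K$ does not.

The function $\psi$ is supported in $(0,\tau)$, equals $\dot x$ on $(\tau-\epsilon,\tau)$, and has $L^1$ norm $O(\epsilon)$. Define $h\in H_\tau$ by $\dot h=\psi-\lambda\mathbf 1_{(0,\tau/2)}$, where $\lambda=O(\epsilon)$ is chosen so that $h(\tau)=0$. Then $h=x$ on $[\tau-\epsilon,\tau]$ and $\|Lh-P*\psi\|=O(\epsilon)$. The trajectories admissible at the time $T-\epsilon$ are $x-h+z$ with $z\in H_{\tau-\epsilon}$. So (\ref{eq_orth}) gives
\begin{equation}\label{eq_increment}
J(T-\epsilon)-J(T)=\min_z\|Lh-Lz\|^2=\|Lh\|^2-\sup_{z\ne0}\frac{\langle Lh,Lz\rangle^2}{\|Lz\|^2}.
\end{equation}

For small $\epsilon$ the finitely many translates of $v$ that occur below have disjoint supports. Since $w$ is even,
$$
\|P*\psi\|=\|P*\phi\|_{\ell^2}\|v\|,\qquad w*\psi=\sum_s(w*\phi)(s)\,v(\cdot+s).
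$$
Only the terms with $0<s<\tau$ meet $(0,\tau-\epsilon)$, and for them $(w*\phi)(s)=(w*(\phi-f_\tau))(s)$. Therefore $|\langle P*\psi,P*\dot z\rangle|\le K\sigma\|v\|\|\dot z\|$. Also $|\langle P*\psi,A*z\rangle|=O(\epsilon)\|z\|_\infty$. Consequently the supremum in (\ref{eq_increment}) is at most $(K\sigma\|v\|+O(\epsilon))^2$.

Finally, $\|v\|^2/\epsilon\to\dot x(\tau-0)^2$. Divide (\ref{eq_increment}) by $\epsilon$, and let first $\epsilon\to0$ and then $\sigma\to0$.
\end{proof}

To find the limit of $\kappa$ we use the Helson--Lowdenslager form of Szeg\H o's theorem \cite{HL}, \cite[Section 8.3]{R}. Let $\mathbb G$ be a compact abelian group with ordered dual and with Haar probability measure, and let $\omega\ge0$ be integrable on it. Then
\begin{equation}\label{eq_szego}
\inf_Q\int_{\mathbb G}|1+Q|^2\omega=\exp\int_{\mathbb G}\log\omega ,
\end{equation}
where $Q$ runs over the trigonometric polynomials with positive frequencies. We take for $\mathbb G$ the dual of the discrete group $\Gamma$, which is a torus. The Mahler measure of the difference part of (\ref{eq_main}) is
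$$
\mathcal M=\exp\int_{\mathbb G}\log\Big|\sum_kd_k\chi(r_k)\Big|\,{\rm d}\chi .
$$
For rationally independent delays this is the usual Mahler measure of the polynomial $1+d_1z_1+\ldots+d_Nz_N$.

\begin{thm}\label{thm_kappa}
The function $\kappa$ is a non-increasing pure jump function. It equals $\sum d_k^2$ for $\tau\le m_0$, has finitely many jumps in $(0,\tau]$ for each $\tau<\tau_*$, and tends to $\mathcal M^2$ as $\tau\to\infty$. If $N\ge2$, no two neighbouring gaps are commensurable and $d\notin\mathcal N$, then $\kappa$ is strictly decreasing on $[\tau_*,\infty)$.
\end{thm}
\begin{proof}
Monotonicity is clear from the definition. The minimizer $f_\tau$ is supported in the class of $0$. For $\tau\le m_0$ this class is $\{0\}$, which gives the initial value. For $\tau<\tau_*$ the class $Z$ of $0$ in $[0,\tau]$ is finite, and for $\tau'\le\tau$ the value $\kappa(\tau')$ depends only on $Z\cap[0,\tau')$.

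Since $W_{[0,\tau)}f_\tau=\kappa(\tau)\delta_0$, formula (\ref{eq_neumann}) gives
$$
1/\kappa(\tau)=\mu\sum_n(B^n\delta_0)(0).
$$
On a bounded interval of values of $\tau$ we may fix $\mu$ and $\theta$. The $n$-th term is then a step function of $\tau$ with at most $|\Gamma_n|$ jumps, bounded by $\theta^n$. So the series converges in total variation. Hence $1/\kappa$, and with it $\kappa$, is a pure jump function.

The limit of $\kappa$ is the infimum of $\|P*\phi\|^2_{\ell^2}$ over finitely supported $\phi$ on $\Gamma\cap[0,\infty)$ with $\phi(0)=1$. Allowing complex values does not change it, because $P$ is real. By Parseval's identity and (\ref{eq_szego}) it equals $\mathcal M^2$.

For the last assertion, suppose that $g_\gamma(\gamma;d)\ne0$. Then $g_\gamma\ne f_\gamma$, and uniqueness of the minimizer gives
$$
\kappa(\tau)\le\|P*g_\gamma\|^2_{\ell^2}<\kappa(\gamma),\qquad\tau>\gamma .
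$$
Since $d\notin\mathcal N$, it suffices to show that the numbers $\gamma$ with $g_\gamma(\gamma;\cdot)\not\equiv0$ are dense in $[\tau_*,\infty)$. On $[\tau_2,\infty)$ this is Lemma~\ref{lem_triple}(ii). In $(\tau_*,\tau_2)$ the numbers $s_n+km_n$ are dense, and they have this property by Lemmas~\ref{lem_chains}(ii) and~\ref{lem_positive}(i).
\end{proof}

\begin{rem}\rm
Let $N=2$, $d_1=d_2=1$, and let $r_1$ be any irrational number in $(0,1)$. By Smyth's formula \cite{Sm}, $\kappa$ descends from $3$ to
$$
\exp\Big(\frac{3\sqrt3}{2\pi}\,L(\chi_{-3},2)\Big)=1.908\ldots,
$$
where $\chi_{-3}$ is the nontrivial Dirichlet character modulo $3$.
\end{rem}

\end{document}
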